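# Sharp Step Size Conditions for the Yosida Approximation Method: Weak Convergence without Vanishing Residuals

Claude

*Autonomous unpublished manuscript*

We determine how far the hypotheses can be weakened in the self-adaptive Yosida approximation method of Dilshad, Aljohani, Akram, and Khidir for split monotone variational inclusions. Fix the Yosida parameters $\lambda_1,\lambda_2$, consider all consistent problems in real Hilbert spaces with $\|A\|\le L$, and put $\theta_L=\min\{2\lambda_1,2\lambda_2/L\}$. Constant gains $\tau\ge\theta_L$ fail on this class, so the method does depend on the operator norm. For gains $\tau_n\in(0,\theta_L)$, weak convergence to a solution holds on the whole class if and only if $\sum\tau_n(\theta_L-\tau_n)=\infty$. The same condition characterizes convergence of the Yosida residuals to zero, except when $\lambda_1L=\lambda_2$. In that case, a strictly stronger window condition is necessary and sufficient. If it fails and the series diverges, we construct a problem in $\ell^2$ whose iterates converge weakly to a solution while a residual returns infinitely often to half of its a priori bound.

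## 1. Introduction

Split problems originate in the split feasibility problem of Censor and Elfving [1]. Moudafi [2] studied the split monotone variational inclusion problem

$$\text{find }x^*\in H_1\text{ with }\ 0\in(V_1+G_1)(x^*)\ \text{ and }\ 0\in(V_2+G_2)(Ax^*).\tag{1}$$

Here $A:H_1\to H_2$ is a bounded linear operator between real Hilbert spaces, $V_i$ is single-valued and monotone, and we assume that $G_i$ and $V_i+G_i$ are maximal monotone. The methods of Moudafi and of Byrne et al. [3] need a bound on $\|A\|$. For split feasibility, López et al. [4] avoided this by computing the step from the current residual.

Dilshad et al. [5] proposed a two-stage method for (1), recalled in Section 3. It divides a gain $\tau_n$ between two Yosida approximations according to their unsquared norms. Their Theorem 6 asserts weak convergence for every $A$ if

$$\inf_n\tau_n(\theta-\tau_n)>0,\qquad\theta=\min\{2\lambda_1,2\lambda_2\}.\tag{2}$$

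The argument takes the usual route: first the residuals tend to zero, and then Opial's lemma [6] applies. However, the factor $A^*$ is lost in [5, (24)], and the assertion is false for large $\|A\|$. We show that the correct threshold for $\|A\|\le L$ is $\theta_L=\min\{2\lambda_1,2\lambda_2/L\}$.

Our main question is how closely $\tau_n$ may approach $0$ and $\theta_L$. For relaxed iterations of a single operator, Groetsch [7] and Reich [8] showed that the analogue of

$$\sum_n\tau_n(\theta_L-\tau_n)=\infty\tag{G}$$

gives both vanishing residuals and weak convergence. Santamaria [9] recently obtained necessary and sufficient relaxation conditions for extended Douglas–Rachford splitting. For several operators, Bauschke and Borwein [10] used a divergent series condition to obtain a weak cluster point in the solution set. Related results for projections are given in [11, 12]. These results do not settle the question for the method of [5], whose effective relaxations depend on the iterate and can be arbitrarily large.

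For $\tau_n\in(0,\theta_L)$ and the class of all consistent problems with $\|A\|\le L$, we prove the following.

- Weak convergence to a solution is equivalent to (G).
- If $\lambda_1L\ne\lambda_2$, vanishing of the residuals is also equivalent to (G).
- If $\lambda_1L=\lambda_2$, vanishing of the residuals is equivalent to the window condition

$$\begin{gathered}\sum_n\tau_n=\infty,\ \text{ and there are }N,\varepsilon>0\text{ such that every finite interval }I\text{ of indices}\\ \text{with }\sum_{n\in I}\tau_n\ge N\text{ satisfies }\sum_{n\in I}\tau_n(\theta_L-\tau_n)\ge\varepsilon.\end{gathered}\tag{W}$$

The last case includes the natural normalization $\lambda_1=\lambda_2$, $L=1$. Condition (W) fails whenever $\tau_n\to\theta_L$, however slowly. Thus the optimal convergence theorem cannot be proved by showing that the residuals vanish. We know of no earlier example of this separation for a split inclusion method.

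Our construction borrows two classical ideas. One is to carry a vector through orthogonal directions with summable loss of norm, as in [13–15]. The other is reflection in half-planes, as in [16]. The new element is to use the step size rule itself to accelerate this transport, so that the orbit reaches a thin wedge just when $\tau_n$ is close to $\theta_L$.

Section 2 collects known facts, and Section 3 normalizes the method. Section 4 contains the theorems and the construction. Section 5 gives a planar illustration.

## 2. Preliminaries

Let $H$ be a real Hilbert space. A map $F$ is *firmly nonexpansive* if $\|Fx-Fy\|^2\le\langle Fx-Fy,x-y\rangle$ for all $x,y$, or equivalently if $I-2F$ is nonexpansive. The Yosida approximation of a maximal monotone operator $G$ is $J_\lambda^G=\lambda^{-1}(I-(I+\lambda G)^{-1})$. We identify $\mathbb R^2$ with $\mathbb C$.

**Lemma 1** (Minty; see [17]). *Let $\lambda>0$. A map $F:H\to H$ is firmly nonexpansive if and only if $F=\lambda J_\lambda^G$ for some maximal monotone $G$.*

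**Lemma 2** (Kirszbraun [18]). *A nonexpansive map from a subset of $\mathbb R^d$ into $\mathbb R^d$ has a nonexpansive extension to $\mathbb R^d$. Hence the same holds for firmly nonexpansive maps.*

**Lemma 3** (Browder; see [17]). *If $T:H\to H$ is nonexpansive, $y_n\rightharpoonup y$, and $y_n-Ty_n\to0$, then $Ty=y$.*

## 3. The Yosida Approximation Iterative Method

Fix $\lambda_1,\lambda_2,L>0$. Let $\mathcal P_L$ be the class of problems (1) with $\|A\|\le L$ and nonempty solution set $\Delta$. Write $J_i=J_{\lambda_i}^{V_i+G_i}$. Fractions with zero denominator are read as zero.

**Algorithm 1** (see [5]). Given $x_0\in H_1$, compute

$$\begin{aligned}u_n&=x_n-\frac{\tau_n\|J_1x_n\|}{\|J_1x_n\|+\|A^*J_2Ax_n\|}\,J_1x_n,\\ x_{n+1}&=u_n-\frac{\tau_n\|J_2Au_n\|}{\|J_1u_n\|+\|A^*J_2Au_n\|}\,A^*J_2Au_n.\end{aligned}$$

Put $F=\lambda_1J_1$, $\Psi=(\lambda_2/L)J_2A$, $\Phi=L^{-1}A^*\Psi$, and $\kappa=\lambda_1L^2/\lambda_2$. Define

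$$a(x)=\|Fx\|,\quad b(x)=\|\Phi x\|,\quad c(x)=\|\Psi x\|,\quad R=a+\kappa b.$$

With $s_n=\tau_n/\lambda_1$ and $t_n=\tau_nL/\lambda_2$, the algorithm becomes

$$\begin{aligned}u_n&=x_n-\gamma_nFx_n,&\gamma_n&=s_n\,a(x_n)/R(x_n),\\ x_{n+1}&=u_n-\mu_n\Phi u_n,&\mu_n&=t_n\,\kappa c(u_n)/R(u_n).\end{aligned}\tag{3}$$

We call these the *$F$-step* and the *$\Phi$-step*. By Lemma 1, $F$ is firmly nonexpansive, and

$$\langle\Phi x-\Phi y,x-y\rangle\ge\|\Psi x-\Psi y\|^2\ge\|\Phi x-\Phi y\|^2.\tag{4}$$

Thus $a,b,c$ are 1-Lipschitz, $b\le c$, and $c(x)^2\le b(x)\|x-z\|$ for $z\in\Delta$. In particular, $\Delta=\{R=0\}$. We also put

$$\bar t_n=\max\{s_n,t_n\}=2\tau_n/\theta_L,\qquad w_n=\bar t_n(2-\bar t_n).$$

Condition (G) says that $\sum w_n=\infty$, and $\lambda_1L=\lambda_2$ says that $s_n=t_n$.

To build examples, consider triples $(F,\Phi,h)$, where $F,\Phi:H\to H$ and $h$ maps $H$ into a Euclidean space. Call the triple *admissible* if all three maps vanish at $0$, $F$ is firmly nonexpansive, and

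$$\langle\Phi x-\Phi y,x-y\rangle\ge\|\Phi x-\Phi y\|^2+\|hx-hy\|^2.\tag{5}$$

Both inequalities are preserved by convex combinations and orthogonal direct sums. They also survive replacing $h$ by $\|h\|$. The *orbit* of the triple is given by (3) with $c^2=b^2+\|h\|^2$.

**Lemma 4.** *(i) The orbit of an admissible triple is generated by Algorithm 1 for a problem with $H_1=H$, $H_2=H\oplus\mathbb R$, $Ax=(Lx,0)$, $V_1=V_2=0$, and $0\in\Delta$.*

*(ii) If admissible triples $(F_j,\Phi_j,\|h_j\|)$ converge pointwise, then each point of their orbits from $x_0$ converges to the corresponding point of the orbit of the limit triple.*

*Proof.* By (5), the map $\tilde F(x,\xi)=(\Phi x,\|hx\|)$ is firmly nonexpansive on $H\oplus\mathbb R$. Lemma 1 gives $G_1,G_2$ with $\lambda_1J_1=F$ and $\lambda_2J_2(y)=L\tilde F(y/L)$. This proves (i).

For (ii), all the maps are 1-Lipschitz. The displacements in (3) depend continuously on the values of the maps where $R>0$. They are bounded by $s_na$ and $t_nc$, which vanish where $R=0$. Induction along the orbit completes the proof. □

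## 4. Main Results

We begin with a variant of Opial's lemma that allows the residual to make infinitely many excursions away from zero.

**Lemma 5.** *Let $T:H\to H$ be nonexpansive, $\emptyset\ne\Delta\subset H$, $x_n\in H$, and $R_n\ge0$. Put $e_n=\min\{\|x_{n+1}-x_n\|,\|x_{n+1}-Tx_n\|\}$. Suppose that*

*(i) $\|x_n-z\|$ converges for each $z\in\Delta$;*

*(ii) $\liminf R_n=0$, $\|x_n-Tx_n\|\le CR_n$ for a constant $C$, and every weak limit of a subsequence along which $R_n\to0$ lies in $\Delta$;*

*(iii) $e_n\to0$, and for each $\delta>0$ the sum of $e_n$ over $\{n:R_n\ge\delta,\ R_{n+1}\ge\delta\}$ is finite.*

*Then $x_n-Tx_n\to0$, and $\{x_n\}$ converges weakly to a point of $\Delta$.*

*Proof.* Fix $\delta>0$. For large $n$, let $k(n)\le n\le l(n)$ be the nearest indices at which $R_j<\delta$. Then $k(n)\to\infty$, and (iii) gives

$$\sum_{k(n)\le j<l(n)}e_j\to0.\tag{6}$$

Since $\|x_{j+1}-Tx_{j+1}\|\le\|x_j-Tx_j\|+2e_j$, we get $\limsup\|x_n-Tx_n\|\le C\delta$. Hence $x_n-Tx_n\to0$.

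By (i), $\langle x_n,z-z'\rangle$ converges for all $z,z'\in\Delta$, so at most one weak cluster point lies in $\Delta$. By (ii), there is one, say $z$, and $x_n\rightharpoonup z$ along every subsequence on which $R_n\to0$.

Let $p$ be any weak cluster point. Lemma 3 gives $Tp=p$, and so $\|x_{j+1}-p\|\le\|x_j-p\|+e_j$. Using (6) with $\delta=1/i$, choose $n_i\le l_i$ such that

$$x_{n_i}\rightharpoonup p,\qquad R_{l_i}\to0,\qquad\|x_{l_i}-p\|\le\|x_{n_i}-p\|+1/i.$$

Let $\rho=\lim\|x_n-z\|$. Expanding around $z$ gives

$$\|x_{l_i}-p\|^2\to\rho^2+\|z-p\|^2,\qquad\|x_{n_i}-p\|^2\to\rho^2-\|z-p\|^2.$$

Therefore $p=z$. □

In the next two lemmas, the problem belongs to $\mathcal P_L$, $\tau_n\in(0,\theta_L)$, and $z\in\Delta$. Unprimed $a,b,R$ are evaluated at $x_n$, and primed quantities at $u_n$. The sign $\lesssim$ hides constants depending on $\lambda_1,\lambda_2,L$, and $\|x_0-z\|$. Put $\epsilon_0=1/(8+8\kappa)$ and $\nu_n=t_n\kappa b'/R'$, so that $\|x_{n+1}-u_n\|=\mu_nb'=\nu_nc'$. Finally, let

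$$E_n=\gamma_n(2-\gamma_n)a^2+\nu_n(2-\nu_n)c'^2+2\nu_nc'(c'-b').$$

**Lemma 6.** *Neither step of (3) increases the distance to $z$, and $\sum E_n<\infty$. Moreover,*

$$w_nR(x_n)^2\lesssim E_n,\qquad\|x_{n+1}-x_n\|\lesssim\bar t_nR(x_n)+\sqrt{\bar t_nE_n}.\tag{7}$$

*Proof.* The $F$-step lowers the squared distance to $z$ by at least $\gamma_n(2-\gamma_n)a^2$. If $b'>0$, then by (4) the $\Phi$-step lowers it by at least

$$2\mu_nc'^2-\mu_n^2b'^2=\nu_n(2-\nu_n)c'^2+2\nu_nc'^2(c'-b')/b'.$$

If $b'=0$, then $c'=0$ and the step is null. Since $c'\ge b'$, the first assertions follow. In particular, $R$ and $R'$ are bounded.

Both $s_n(2-s_n)$ and $t_n(2-t_n)$ are $\gtrsim w_n$. If $a\ge\epsilon_0R$, the first term of $E_n$ is therefore $\gtrsim w_nR^2$. If $a<\epsilon_0R$, then $\|u_n-x_n\|\le2\epsilon_0a$, and hence

$$a/2\le a'\le R/4,\qquad\kappa b'\ge R/2.\tag{8}$$

In this case $\nu_n\ge t_n/2$, and the second term of $E_n$ is $\gtrsim w_nR^2$.

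The last estimate follows from $\|u_n-x_n\|\le s_na$, $R'\lesssim R$, and $\nu_nc'=\nu_nb'+\nu_n(c'-b')\le t_nb'+\sqrt{t_nE_n}$. □

Call $n$ *long* if $\bar t_n\ge1$, and *short* otherwise. Let $T=(I-2\Phi)(I-2F)$, which is nonexpansive, and let $\psi=\min\{a,\kappa b\}$.

**Lemma 7.** *Assume (G), and fix $\delta>0$. The following hold for all large $n$ with $R(x_n)\ge\delta$, with constants that may also depend on $\delta$.*

*(i) There is a first long index $n^*\ge n$. It satisfies $R(x_{n^*})\ge\delta/2$ and $\|x_{n^*}-x_n\|\lesssim\sum_{n\le k<n^*}E_k$.*

*(ii) If $n$ is long, then $\psi(x_n)+(2-\gamma_n)a\lesssim E_n$.*

*Furthermore, hypothesis (iii) of Lemma 5 holds with $R_n=R(x_n)$.*

*Proof.* By (G) and (7), $\liminf R(x_n)=0$. If $k$ is short and $R(x_k)\ge\delta/2$, then $\bar t_k\le w_k\lesssim E_k$, so (7) gives

$$\|x_{k+1}-x_k\|\lesssim E_k.\tag{9}$$

For large $n$, a run of short indices starting at $n$ therefore cannot bring $R$ below $\delta/2$. The run must end, which proves (i).

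We have $\gamma_n(2-\gamma_n)\ge\gamma_n(s_n-\gamma_n)=s_n^2a\kappa b/R^2$, and similarly for $\nu_n$. For long $n$, this gives

$$E_n\gtrsim\psi(x_n)a^2+\psi(u_n)c'^2.\tag{10}$$

The ratio $s_n/t_n$ is constant, so the smaller of the two, if they differ, is bounded away from $2$. Thus, for long $n$,

$$E_n\gtrsim a^3\ \text{ if }s_n<t_n,\qquad E_n\gtrsim b'^3\ \text{ if }t_n<s_n.\tag{11}$$

Let $n$ be long with $R\ge\delta$. Then (10) gives $\psi(x_n)\lesssim E_n$, directly if $a\ge\epsilon_0R$ and through (8) otherwise. Also,

$$(2-\gamma_n)a\le(2-s_n)a+2\psi(x_n).$$

If $s_n=\bar t_n$, then $2-s_n\le w_n\lesssim E_n$. Otherwise (11) shows that $a=\psi(x_n)$ for large $n$. This proves (ii).

For the last assertion, note that

$$\|x_{n+1}-Tx_n\|\le(2-\gamma_n)a+g_n,\qquad g_n:=(2-\nu_n)b'+\nu_n(c'-b')\le2c'.\tag{12}$$

Consider large long $n$ with $R,R'\ge\delta$. The argument just given, applied to $(2-\nu_n)b'$, yields

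$$g_n\lesssim E_n+\psi(u_n)+\nu_n(c'-b').$$

If $c'\ge\epsilon_0R'$, then $g_n\lesssim E_n$ by (10) and the definition of $E_n$. Otherwise $\psi(u_n)=\kappa b'$ and $\|x_{n+1}-u_n\|=\nu_nc'\le2\epsilon_0\psi(u_n)$. Consequently $\psi(x_{n+1})\ge\psi(u_n)/2$ and $R(x_{n+1})\ge\delta/2$. Parts (i) and (ii), with smaller values of $\delta$, now give

$$g_n\lesssim E_n+\psi(x_{n+1})\lesssim\sum_{n\le k\le(n+1)^*}E_k.$$

As $n$ runs over long indices, each $E_k$ occurs at most twice in these sums. Together with (9), (12), and (ii), this shows that $e_n$ is summable over $\{n:R,R'\ge\delta\}$ for every $\delta>0$. Since $R(x_{n+1})\le R'+2(1+\kappa)c'\lesssim\sqrt{R'}$, the required summability follows.

It remains to check that $e_n\to0$. Along indices with $R<\delta$, (7) gives $e_n\le C\delta+o(1)$. Along indices with $R\ge\delta>R'$, (9), (12), and (ii) give $e_n\le C\sqrt\delta+o(1)$. Here $C$ is independent of $\delta$, so $e_n\to0$. □

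**Theorem 8.** *Let $\tau_n\in(0,\theta_L)$. Algorithm 1 converges weakly to a solution for every problem in $\mathcal P_L$ and every $x_0$ if and only if (G) holds. For a constant gain $\tau\ge\theta_L$, it fails to converge to a solution on a linear problem in the plane, and the iterates are unbounded if $\tau>\theta_L$.*

*Proof.* Assume (G). The identity

$$x-Tx=2Fx+2\Phi(x-2Fx)\tag{13}$$

gives $\|x-Tx\|\lesssim R(x)$. Lemma 3, applied to $I-F$ and $I-\Phi$, shows that weak limits along which $R\to0$ lie in $\Delta$. Lemmas 6 and 7 supply the other hypotheses of Lemma 5, and weak convergence follows.

For the converse, we use the standard rotation example. Take $H_1=H_2=\mathbb C$, $Ax=Lx$, and $V_1=V_2=0$. If $s_n\ge t_n$, let $G_1x=ix/\lambda_1$ and $G_2=0$. Otherwise let $G_1=0$ and $G_2y=iy/\lambda_2$. Then $\Delta=\{0\}$ and

$$x_{n+1}=\Big(1-\frac{1+i}2\,\bar t_n\Big)x_n,\qquad|x_{n+1}|^2=\Big(1-\frac{w_n}2\Big)|x_n|^2.\tag{14}$$

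Since $w_n\le1$, the remaining assertions follow by taking $x_0\neq0$. □

We turn to the construction. The next lemma adds one large excursion of the residual to a given orbit, at an arbitrarily small cost in norm. Under (G), orbits in finite dimensions converge in norm by Lemma 4 and Theorem 8.

**Lemma 9.** *Let $\lambda_1L=\lambda_2$ and $\tau_n\in(0,\theta_L)$. Suppose that (G) holds and (W) fails. Let $(F,\Phi,h)$ be an admissible triple on a finite-dimensional space $X$ that vanishes near $0$. Suppose that its orbit from a unit vector $x_0$ converges to $x^*$, where $\rho=\|x^*\|>0.9$.*

*Given $\xi>0$ and $N\in\mathbb N$, there is an admissible triple $(\hat F,\hat\Phi,\hat h)$ on a finite-dimensional space $\hat X\supset X$, vanishing near $0$, such that the following hold for it and its orbit $\{\hat x_n\}$ from $x_0$:*

*(i) at each $x\in X$, the values of $\hat F,\hat\Phi,\|\hat h\|$ differ from those of $F,\Phi,\|h\|$ by at most $\xi\|x\|$;*

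*(ii) $\|\hat x_n-x_n\|\le\xi$ for $n\le N$;*

*(iii) $\|\hat F\hat x_n\|\ge3/5$ for some $n>N$;*

*(iv) $\lim\|\hat x_n\|\ge\rho-\xi$.*

*Proof.* The common zero set $Z$ of the old triple is convex. It contains $x^*$ and a ball of some radius $\iota\le1$ about $0$. Fix $\eta>0$, small in terms of $\kappa,\iota,\xi$. Constants in $O(\cdot)$ and $\asymp$ depend only on $\kappa$, while $C_\eta$ may also depend on $\eta$.

Assign to $x_n$ the *time* $\sum_{j<n}t_j$, and to $u_n$ that time plus $t_n/2$. A map is *off* at a point if it vanishes there. All orbits below stay in the unit ball by Lemma 6.

Write $y$ for the component in $X$, and put $p_1=\langle y,x^*/\rho\rangle$. Adjoin orthonormal coordinates $q_1,p_2,q_2,\dots,p_m,q_m,p_{m+1},v$. The orbit will pass close to the axes of $p_1,q_1,p_2,\dots$ in turn. We shall choose $m$, radii $\sigma_k\le2\eta$, and speeds $r_k$ such that

$$\begin{gathered}\sigma_1=\eta,\qquad0<r_k\le\sigma_k^{17},\qquad\frac{\sigma_{k+1}}{\sigma_k},\frac{r_{k+1}}{r_k}\in[\tfrac12,2],\\ \sum_k\sigma_k=O(\eta),\qquad\eta^{17}\le r_m\le2\eta^{17}.\end{gathered}\tag{15}$$

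*Step 1: transport units.* On $\mathbb C$, let $\Omega_\sigma$ be the Yosida approximation, with parameter $\sigma$, of the inverse of the maximal monotone operator $f\mapsto if+\sigma\partial|\cdot|(f)$. Thus $f=\Omega_\sigma(z)$ means that $z\in(\sigma+i)f+\sigma\partial|\cdot|(f)$. It follows that $\sigma\Omega_\sigma$ is firmly nonexpansive, that $\Omega_\sigma(z)=0$ for $|z|\le\sigma$, and that

$$|\Omega_\sigma(z)+iz|\le2\sigma\quad(|z|\le1),\qquad\Omega_\sigma(z)=(\vartheta_1-i\vartheta_2)z,\tag{16}$$

where $\vartheta_1,\vartheta_2\in[0,1]$ depend on $z$.

On $\mathbb R^3$, let $S_\sigma$ be the identity minus the projection onto the ball of radius $\sigma$. Let

$$U=\{(p,q,p'):p\le0,\ q\ge0,\ q^2+p'^2\ge1/4\}.$$

For $k<m$, write $Y_k=(p_k,q_k,p_{k+1})$, $r=r_k$, and $\sigma=\sigma_k$. *Unit $k$* consists of

$$\begin{aligned}F_k&=r\,\Omega_\sigma(p_k+iq_k),\\ \Phi_k&=\sigma r\,\Omega_\sigma(q_k+ip_{k+1})+\sigma^2r\,S_\sigma(Y_k),\\ h_k&=r\sigma^{-3}\big(1-\sigma^{-4}\operatorname{dist}(Y_k,U)\big)_+.\end{aligned}$$

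Each vector term takes values in the coordinates of its argument. The unit is off when $|Y_k|\le\sigma$.

We claim that the unit is $\delta_k=4r\sigma^{-16}\le4\sigma$ times an admissible triple. This is clear for $F_k$. Given $Y,Y'\in\mathbb R^3$, let $\ell$ be the length of the part of $[Y,Y']$ outside the ball of radius $1/4$. Inside that ball $h_k=0$, and outside it the derivative of $S_\sigma$ is at least $I/2$. Hence

$$|h_k(Y)-h_k(Y')|^2\le r^2\sigma^{-14}\ell^2\le2r^2\sigma^{-14}\langle S_\sigma Y-S_\sigma Y',Y-Y'\rangle.$$

Firm nonexpansiveness of $\sigma\Omega_\sigma$ and $S_\sigma$ also gives

$$\|\Phi_kY-\Phi_kY'\|^2\le2r\langle\Phi_kY-\Phi_kY',Y-Y'\rangle.$$

Adding the two estimates proves the claim.

*Step 2: the terminal unit.* Put $r=r_m$, $P=p_m-\eta^{3/2}$, and $Q=q_m+\eta$. For $Q\ge0$, define in the $(p_m,q_m)$-plane

$$M=\begin{cases}(0,0),&P\le0,\\(P,0),&0\le P\le rQ,\\ \dfrac r{1+r^2}\,(Q+rP,\ rQ-P),&P\ge rQ.\end{cases}$$

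This map is continuous on a half-plane, and each piece is firmly nonexpansive. So $M$ is firmly nonexpansive, and we extend it to the plane by Lemma 2. At points of the unit ball with $Q\ge0$, we have $|M|\le2r$. If also $p_m\ge2\eta^{3/2}$, then $M=-ir(p_m+iq_m)+O(\eta r)$.

Let $\alpha>0$ be small in terms of $\eta$ and $\kappa$, and put

$$\omega=\frac{q_m-p_{m+1}}{\sqrt2}+iv-\eta e^{-i\alpha/2}.$$

In the $\omega$-plane, consider the closed half-planes

$$\Pi_1=\{\arg\omega\in[0,\pi]\},\qquad\Pi_2=\{\arg\omega\in[-\pi-\alpha,-\alpha]\}.$$

Their intersection is the wedge $\pi-\alpha\le\arg\omega\le\pi$, and the origin of $\hat X$ corresponds to an interior point of it. Let $W_j$ be the identity minus the projection onto $\Pi_j$. Note that $W_1$ involves only $v$. *Unit $m$* consists of $F_m=M+W_1$ and $\Phi_m=W_2$.

Now define

$$\hat F=(1-\delta_1)F+\sum_{k\le m}F_k,\qquad\hat\Phi=(1-\delta_1)\Phi+\sum_{k\le m}\Phi_k,$$

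$$\hat h=\big((1-\delta_1)h,h_1,\dots,h_{m-1}\big).$$

The map $(1-\delta_1)F+F_1$ is a convex combination of firmly nonexpansive maps, and the other terms of $\hat F$ use separate coordinates. So $\hat F$ is firmly nonexpansive.

Since $\sum\delta_k\le1$, the pairs $(\Phi_k,h_k)$ with $1<k<m$ add up to $1-\delta_1$ times a pair satisfying (5), in coordinates orthogonal to $X$. Take the direct sum of that pair with $(\Phi,h)$. Then take a convex combination with $\delta_1^{-1}(\Phi_1,h_1)$, and finally the direct sum with $W_2$. This proves (5) for the new triple. The triple vanishes near $0$, and (i) holds if $r_1$ is small.

*Step 3: fast and slow phases.* In the following claims, $r=r_k$ and $\sigma=\sigma_k$. A phase may start with either step of (3).

**Fast phase $k$** ($k<m$). *Run (3) with units $k$ and $k+1$ only. Start with $-\sigma^2\le p_k\le0$, $q_k=\rho'\ge0.8$, $|p_{k+1}|\le\sigma$, and all later coordinates zero. Stop as soon as $q_k\le0$.*

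*The phase takes time $O(\sigma^2/r)$. Throughout it, $p_k,q_{k+1}=O(\sigma^2)$, and the coordinates after $q_{k+1}$ stay zero. At its end, $-\sigma^2\le q_k\le0$ and $p_{k+1}=\rho'+O(\sigma)$.*

To prove this, put $z=q_k+ip_{k+1}$ and argue up to the first failure of

$$|z|\ge\tfrac12,\quad p_{k+1}\ge-\tfrac1{10},\quad-\tfrac\sigma{10}\le p_k\le0,\quad|q_{k+1}|\le\tfrac\sigma{10},\quad\sigma r\sum\mu_n\le2.$$

Under these bounds, the coordinates after $q_{k+1}$ do not move. If $k+1=m$, then $W_1$ and $W_2$ are off. We have $Y_k\in U$, so

$$a\asymp r,\qquad b=O(\sigma r),\qquad c\asymp r\sigma^{-3},\qquad\mu_n\asymp t_n\sigma^{-3}.$$

Every step has length $O(r\sigma^{-2})=O(\sigma^{15})$. The elapsed time is $O(\sigma^2/r)$, so the $F$-steps have total length $O(\sigma^2)$. By (16), they preserve $p_k\le0$.

A $\Phi$-step multiplies $p_k$ and $q_{k+1}$ by factors in $[0,1]$. It replaces $z$ by $(1+i\sigma r\mu_n)z+O(\sigma^2r\mu_n)$. Therefore

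$$z=\rho'\exp\Big(i\sigma r\sum\mu_n\Big)+O(\sigma).$$

The phase ends when $\sigma r\sum\mu_n=\pi/2+O(\sigma)$, before any provisional bound fails. This proves the claim.

**Slow phase $k$** ($k<m$). *Run (3) with units $k-1$ and $k$ only, omitting everything with index $0$ if $k=1$. Start with $p_k=\rho'\ge0.8$, $|q_k|\le\sigma$, all later coordinates zero, and $p_{k-1},q_{k-1}$ as at the end of a fast phase. Stop as soon as $p_k\le0$.*

*The phase takes time $(\pi/2+O(\sigma))/r$. Throughout it, $p_{k-1},q_{k-1},p_{k+1}=O(\sigma^2)$. At its end, $-\sigma^2\le p_k\le0$ and $q_k=\rho'+O(\sigma)$.*

Put $z=p_k+iq_k$. The provisional bounds are now that the elapsed time is at most $2/r$ and that

$$|z|\ge\tfrac12,\qquad q_k\ge-\tfrac1{10},\qquad|p_{k-1}|,|q_{k-1}|,|p_{k+1}|\le\tfrac\sigma{10}.$$

They imply that $F_{k-1}$ is off and that

$$a\asymp r,\qquad b=O(\sigma r),\qquad c=O(r\sigma^{-3}),\qquad\gamma_n=t_n(1-O(\sigma)).$$

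A $\Phi$-step has length $O(t_n\sigma c)$, which is $O(t_nr\sigma^{-2})$. There are three kinds of $\Phi$-steps.

1. If $h_{k-1}=h_k=0$, then $c=b$. These steps have total length $O(\sigma^2)$.
2. If $h_k>0$, then $0<p_k<\sigma^4$. Once $p_k$ is in this range, unit $k-1$ is off and $q_k\ge1/3$. The $\Phi$-steps then do not raise $p_k$, and each $F$-step lowers it by at least $t_nr/5$. The remaining time is thus $O(\sigma^4/r)$, and these steps have total length $O(\sigma^2)$.
3. If $h_{k-1}>0$, then $p_k\ge1/3$ and $q_{k-1}>-\sigma_{k-1}^4$. By (16), the step lowers $q_{k-1}$ by at least a fixed fraction of its length. Initially $q_{k-1}\le0$, and only steps of the first two kinds can raise it. So these steps also have total length $O(\sigma^2)$.

Each $F$-step replaces $z$ by $(1+ir\gamma_n)z+O(\sigma r\gamma_n)$. After time $t$, we therefore have $z=\rho'e^{irt}+O(\sigma)$. Again the phase ends before any provisional bound fails, and the claim follows.

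We also need **slow phase $m$**, which we stop as soon as $p_m\le2\eta^{3/2}$. In it, $|W_j|\le|v|+O(\alpha)$ and $\sum(\gamma_n+\mu_n)=O(\eta^{-20})$. By the discrete Gronwall inequality, the values of $W_1,W_2$ and the total displacement they cause are at most $C_\eta\alpha$. For small $\alpha$, this is below $\sigma^3r$. Also $Q\ge0$ throughout, since initially $q_m=O(\eta^2)$ and $M$ does not lower $q_m$.

The preceding proof therefore applies, with no steps of the second kind. It gives the same duration and the same bounds on $p_{m-1},q_{m-1}$. At the end,

$$\eta^{3/2}\le p_m\le2\eta^{3/2},\qquad q_m=\rho'+O(\eta),\qquad|p_{m+1}|,|v|\le C_\eta\alpha.\tag{17}$$

The hypotheses of a fast phase contain no unspecified constants. Hence the constants do not grow when phases are concatenated.

*Step 4: leaving the old space.* Put $\zeta=\iota\eta^4$, and choose $n_0\ge N$ with $\|x_{n_0}-x^*\|<\zeta$. Run (3) with the scaled old triple and unit 1. By Lemma 4(ii), we can fix $r_1<\eta^{17}$ so small that (i) and (ii) hold, $|q_1|\le\zeta$ up to index $n_0$, and $\|\hat x_{n_0}-x^*\|\le\zeta$. Up to this point, $p_2=0$.

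Continue until $p_1\le\rho-\eta^3$. Before that happens, the norm is at most $\rho+\zeta$, so $q_1=O(\eta^{3/2})$. Hence $p_2=h_1=0$, and $\Phi_1$ reduces to its $S_\eta$ term, whose norm is at most $d=\eta^2r_1$. The $q_1$-component of $F_1$ gives $a\ge r_1/2$. Since $\liminf R=0$, this stage ends after finitely many steps.

We claim that during this stage

$$\operatorname{dist}(y,[0,x^*])\le2\zeta.\tag{18}$$

While (18) holds, steps have length $O(\zeta+r_1)$, and so does $\mu_nd$. Let $b_0\le c_0$ be the values of $b,c$ for the scaled old triple. Since $a\ge2\kappa d$, we have

$$\mu_n\le\frac{2(c_0+d)}{b_0+d},\qquad\text{and so}\qquad\mu_nb_0\le2c_0.$$

As in Lemma 6, the old part of either step therefore does not increase the distance from $y$ to any point of $Z$.

Unit 1 moves $y$ only along $x^*$, and lowering $p_1$ slightly does not increase the distance in (18). By (16), unit 1 can raise $p_1$ only in an $F$-step with $q_1<0$. The increase is then at most $\gamma_nr_1\vartheta_2|q_1|$, which is no more than the simultaneous decrease of $\max\{-q_1,0\}$. This last quantity starts at most $\zeta$ and never increases. So unit 1 raises $p_1$ by at most $\zeta$ in total, which proves (18).

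Slow phase 1 can now start, with $\rho'=\rho+O(\eta^3)$. The bound $\zeta$ on the total increase of $p_1$ persists through it, because the rotation in $\Phi_1$ acts only when $q_1>\eta/2$. By convexity, $Z$ contains every $y$ with

$$-\eta\le p_1\le\rho-\eta^3/2,\qquad\|y-p_1x^*/\rho\|\le2\zeta.$$

So the old triple is off during slow phase 1. It stays off afterwards, when $p_1=O(\eta^2)$.

*Step 5: arriving on time.* Put $N_1=\lceil\eta^{-17}+\pi/\alpha\rceil+5$, and let $\varepsilon>0$ be small in terms of $\kappa,\eta,N_1$. Condition (G) implies $\sum t_n=\infty$. Since (W) fails and every $w_n$ is positive, there are arbitrarily late intervals $I$ with

$$\sum_{n\in I}t_n\ge4\eta^{-17}+2N_1+10,\qquad\sum_{n\in I}w_n\le\varepsilon.\tag{19}$$

Let the *deadline* be $4\eta^{-17}$ time units after $I$ begins. Let $\Lambda_k$ be the time left to the deadline at the end of slow phase $k$. Choose $I$ so late that $\Lambda_1\ge8/r_1$. Define recursively

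$$r_{k+1}=\max\{r_k/2,\ 4/\Lambda_k\},\qquad\sigma_{k+1}=\max\{2^{-k}\eta,\ r_{k+1}^{1/17}\},$$

and let $m$ be the first index with $r_m\ge\eta^{17}$.

Fast phase $k$ and slow phase $k+1$ together take time between $1/r_{k+1}$ and $2/r_{k+1}$. Hence $\Lambda_k/2\le\Lambda_{k+1}<\Lambda_k$, and consecutive speeds differ by a factor of at most $2$.

The speeds halve until the second term in their definition takes over, as it must because $4/\Lambda_k\ge4/\Lambda_1$. From then on, $\Lambda_{k+1}\le\frac34\Lambda_k$, and the speeds grow by a factor of at least $4/3$. Thus $m$ is finite and (15) holds. The same geometric bounds apply at each stage of the recursion, so every phase starts with $\rho'=\rho+O(\eta)\ge0.8$.

These phases form the orbit of the full triple. Indeed, unit $k\ge2$ is off before fast phase $k-1$, because then $p_k=O(\sigma_k^2)$ and all later coordinates are zero. Unit $k\le m-2$ is off after slow phase $k+1$, because then $Y_k=O(\sigma_k^2)$. In particular, the choice of $r_{k+1}$ does not affect $\Lambda_k$.

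Finally, $\Lambda_{m-1}=4/r_m\le4\eta^{-17}$. So slow phase $m$ ends inside $I$ and before the deadline. After at most one more $\Phi$-step, we reach an iterate $\hat x_{n_1}$ satisfying (17) with $\rho'=\rho+O(\eta)$.

*Step 6: the excursion.* From now on, only unit $m$ acts as long as $|p_m|\le3\eta^{3/2}$. We first run unit $m$ alone from $\hat x_{n_1}$ with the limiting parameters $s_n=t_n=2$. Call this the *ideal orbit*. Here $c=b$, so $\gamma_n,\mu_n\le2$.

During the first $1/r_m+4$ iterations, Gronwall's inequality again bounds the values and the total effect of $W_1,W_2$ by $C_\eta\alpha$. The map $M$ changes $q_m$ by $O(\eta^{3/2})$. While $P>r_mQ$, we have $a\ge r_m/4\ge\kappa b$, so each iteration lowers $P$ by at least $r_m/4$. Thus $P\le r_mQ$ within $1/r_m$ iterations.

At that iterate there are two cases.

- If $a\ge\kappa b$, then $\gamma_n\ge1$, and the $F$-step gives $P\le0$ and $\omega\in\Pi_1$.
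- If $a<\kappa b$, then $P\le C_\eta\alpha$. The $F$-step does not increase $a$ or decrease $b$. Hence $\mu_n>1$, and the $\Phi$-step ends in $\Pi_2$. The next $F$-step has coefficient $2$ and gives $P\le0$ and $\omega\in\Pi_1$.

At this moment, $|\omega|=\rho/\sqrt2+O(\eta)$ and $\varphi=\arg\omega\in[0,\pi/4]$. As long as $Q\ge0$, the map $M$ stays off. Each step now starts in the zero set of the other operator and is therefore a reflection. The argument evolves by

$$\varphi\mapsto-\varphi-2\alpha\mapsto\varphi+2\alpha$$

until the point enters the wedge.

These reflections preserve $|\omega|$ and $g=(q_m+p_{m+1})/\sqrt2$. Initially $|\omega|\le g-\eta+C_\eta\alpha$. Hence $\sqrt2\,q_m\ge g-|\omega|>0$, so $Q\ge0$ persists.

Within $N_1$ iterations, the ideal orbit thus reaches a zero of unit $m$ at which $p_{m+1}=\rho+O(\eta)$. On the way, some iterate has $\arg\omega$ within $\alpha$ of $-\pi/2$. At that iterate, $a\ge|\omega|\cos\alpha>0.62$. Throughout, $0\le p_m\le2\eta^{3/2}$.

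It remains to compare the ideal orbit with the true one. For unit $m$, the fields $aF_m/R$ and $\kappa b\Phi_m/R$ are Lipschitz, with constants depending only on $\kappa$. So on the unit ball, the iteration map $T_t$ with parameter $t$ satisfies

$$\|T_tx-T_2x'\|\le C(\|x-x'\|+2-t),\qquad\|T_tx-x\|\le2t,$$

where $C=C(\kappa)\ge1$. By (19), $\sum_I\min\{t_n,2-t_n\}\le\varepsilon$, and $I$ contains at least $N_1$ long indices from $n_1$ on. After $j\le N_1$ long indices have been used, the true iterate is within $2C^{N_1}\varepsilon$ of the $j$th ideal iterate. We choose $\varepsilon$ so that this is at most $\eta^2$.

In particular, $|p_m|\le3\eta^{3/2}$ persists, so the other units do stay off. Property (iii) follows. The orbit also comes within $\eta^2$ of a zero of the full triple whose norm is at least $\rho-O(\eta)$. By Lemma 6 it remains that close, which proves (iv). □

**Theorem 10.** *Let $\tau_n\in(0,\theta_L)$. Consider the property that Algorithm 1 satisfies*

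$$\|J_1x_n\|+\|J_2Ax_n\|\to0\quad\text{for every problem in }\mathcal P_L\text{ and every }x_0.\tag{20}$$

*(i) If $\lambda_1L\ne\lambda_2$, then (20) is equivalent to (G).*

*(ii) If $\lambda_1L=\lambda_2$, then (20) is equivalent to (W).*

*(iii) Suppose that $\lambda_1L=\lambda_2$, (G) holds, and (W) fails. Then there are a problem with $H_1=\ell^2$, $H_2=\ell^2\oplus\mathbb R$, $Ax=(Lx,0)$, $V_1=V_2=0$, and $0\in\Delta$, and a unit vector $x_0$, such that $\{x_n\}$ converges weakly to a solution and*

$$\|J_1x_n\|\ge\frac1{2\lambda_1}\quad\text{for infinitely many }n.$$

For comparison, every such orbit satisfies $\|J_1x_n\|\le\|x_n\|/\lambda_1\le1/\lambda_1$.

*Proof.* Example (14) shows that (20) implies (G). Since $b\le c\lesssim\sqrt b$ along an orbit, the convergence in (20) is equivalent to $R(x_n)\to0$.

(i) Assume (G), and suppose that $R(x_n)\not\to0$. By Lemma 7(i), $R(x_n)$ is bounded away from zero along a sequence of long indices. Along it, Lemma 5 and (13) give

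$$Fx_n+\Phi(x_n-2Fx_n)\to0.\tag{21}$$

If $s_n<t_n$, then $Fx_n\to0$ by (11). If $t_n<s_n$, then $\Phi u_n\to0$ by (11), and $u_n-(x_n-2Fx_n)\to0$ by Lemma 7(ii). So (21) gives $Fx_n\to0$ in this case too. In both cases, (21) then gives $\Phi x_n\to0$, a contradiction.

(iii) Start with $X_0=\mathbb R$, the zero triple, and $x_0=1$. Apply Lemma 9 repeatedly with tolerances $\xi_j$ such that $\sum\xi_j\le1/20$. At each application, take $N$ beyond all excursion indices already obtained. The limits of the orbits keep norm at least $0.95$, so the process continues indefinitely.

By Lemma 9(i), the triples, with $h$ replaced by $\|h\|$, converge pointwise on $\bigcup X_j$. Compose them with the orthogonal projections onto $X_j$. Being 1-Lipschitz, they then converge on the completion $\ell^2$ to an admissible triple $(F,\Phi,h)$. By Lemma 4(ii), its orbit is the limit of their orbits.

At each excursion index, Lemma 9(i)–(iii) gives

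$$\|Fx_n\|\ge\tfrac35-2\sum_j\xi_j\ge\tfrac12.$$

Lemma 4(i) supplies the required problem, and Theorem 8 gives weak convergence.

(ii) Necessity follows from (14) and (iii). Conversely, assume (W). For large $n$, choose $k<n$ with $N\le\sum_{k\le j<n}\tau_j\le N+\theta_L$. Then $k\to\infty$ as $n\to\infty$. By (W) and (7), some $j\in[k,n)$ satisfies

$$R(x_j)^2\lesssim\varepsilon^{-1}\sum_{i\ge k}E_i.$$

Also, (7) gives $R(x_{i+1})\le(1+Ct_i)R(x_i)+C\sqrt{t_iE_i}$. The Gronwall and Cauchy–Schwarz inequalities yield

$$R(x_n)\le C_N\Big(R(x_j)+\Big(\sum_{i\ge k}E_i\Big)^{1/2}\Big)\to0.$$

This completes the proof. □

Comparing $\theta_L$ with the number $\theta$ in (2), we obtain from Theorem 8 the exact range of validity of [5, Theorem 6].

**Corollary 11.** *Condition (2) guarantees weak convergence of Algorithm 1 to a solution throughout $\mathcal P_L$ if and only if $L\le\max\{1,\lambda_2/\lambda_1\}$.*

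If $\tau_n\to\theta_L$, then late intervals of a suitable fixed cardinality violate (W). This gives the following.

**Corollary 12.** *Let $\lambda_1L=\lambda_2$, and let $\tau_n\in(0,\theta_L)$ satisfy (G) and tend to $\theta_L$. Then Algorithm 1 converges weakly to a solution for every problem in $\mathcal P_L$, but its residuals fail to tend to zero for some such problem and starting point.*

Such a problem must have $\dim H_1=\infty$, since otherwise the convergence is in norm.

## 5. Numerical Example

Let $H_1=H_2=\mathbb C$, $V_1=V_2=0$, and $\lambda_1=\lambda_2=1$.

First take $Ax=5x$, $G_1=0$, $G_2y=iy$, and $\tau_n=1$. Condition (2) holds, but (14) gives $|x_n|^2=8.5^n|x_0|^2$. On the same problem, the anchored method [5, Algorithm 2] with $\alpha_n=1/2$ reads

$$x_{n+1}=\big(1-\beta_n-\tfrac54(1+i)\big)x_n.$$

Thus $|x_n|\ge(5/4)^n|x_0|$, so [5, Theorem 7] also needs a restriction on $\|A\|$.

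Next we illustrate the ideal orbit of Step 6. Take $A=I$ and $\tau_n=2$. Let $G_1,G_2$ be the normal cones of $\Pi_1,\Pi_2$ with $\alpha=\pi/(4k+2)$, $k\ge1$, and let $x_0=e^{-i\alpha}$. Then $x_n=e^{-i(2n+1)\alpha}$ for $n\le2k$, and $x_{2k+1}$ is a solution. For $k=2$, the values are as follows.

| $n$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $\lvert x_n\rvert$ | 1 | 1 | 1 | 1 | 1 | 1 |
| $\lvert J_1x_n\rvert$ | 0.309 | 0.809 | 1 | 0.809 | 0.309 | 0 |

As $k$ grows, the initial residual $\sin\alpha$ tends to zero, while the peak remains $1$ and no norm is lost.

## 6. Conclusions

On the class of consistent problems with $\|A\|\le L$, the threshold for constant gains in Algorithm 1 is $\theta_L=\min\{2\lambda_1,2\lambda_2/L\}$. For gains below this threshold, (G) is exactly the condition for weak convergence to a solution. It is also exactly the condition for vanishing residuals, except when $\lambda_1L=\lambda_2$, where it must be replaced by (W).

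Our example uses a component of $J_2$ in the one-dimensional kernel of $A^*$. We have not determined whether (W) remains necessary when $A$ is required to be the identity. We have also not treated variable gains that sometimes reach or exceed $\theta_L$.

## References

[1] Y. Censor and T. Elfving, "A multiprojection algorithm using Bregman projections in a product space," *Numerical Algorithms*, vol. 8, pp. 221–239, 1994.

[2] A. Moudafi, "Split monotone variational inclusions," *Journal of Optimization Theory and Applications*, vol. 150, pp. 275–283, 2011.

[3] C. Byrne, Y. Censor, A. Gibali, and S. Reich, "The split common null point problem," *Journal of Nonlinear and Convex Analysis*, vol. 13, pp. 759–775, 2012.

[4] G. López, V. Martín-Márquez, F. Wang, and H.-K. Xu, "Solving the split feasibility problem without prior knowledge of matrix norms," *Inverse Problems*, vol. 28, article 085004, 2012.

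[5] M. Dilshad, A. F. Aljohani, M. Akram, and A. A. Khidir, "Yosida approximation iterative methods for split monotone variational inclusion problems," *Journal of Function Spaces*, vol. 2022, Article ID 3665713, 2022.

[6] Z. Opial, "Weak convergence of the sequence of successive approximations for nonexpansive mappings," *Bulletin of the American Mathematical Society*, vol. 73, pp. 591–597, 1967.

[7] C. W. Groetsch, "A note on segmenting Mann iterates," *Journal of Mathematical Analysis and Applications*, vol. 40, pp. 369–372, 1972.

[8] S. Reich, "Weak convergence theorems for nonexpansive mappings in Banach spaces," *Journal of Mathematical Analysis and Applications*, vol. 67, pp. 274–276, 1979.

[9] M. Santamaria, "Sharp convergence of extended Douglas–Rachford splitting with variable relaxation," arXiv:2611.29137, 2026.

[10] H. H. Bauschke and J. M. Borwein, "On projection algorithms for solving convex feasibility problems," *SIAM Review*, vol. 38, pp. 367–426, 1996.

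[11] R. Szwarc, "Convergence of weighted averages of relaxed projections," arXiv:0709.2245, 2007.

[12] N. T. Thao, "A residual-iteration framework for alternating projections between affine subspaces," arXiv:2505.03982, 2025.

[13] A. Genel and J. Lindenstrauss, "An example concerning fixed points," *Israel Journal of Mathematics*, vol. 22, pp. 81–86, 1975.

[14] H. S. Hundal, "An alternating projection that does not converge in norm," *Nonlinear Analysis*, vol. 57, pp. 35–61, 2004.

[15] E. Kopecká and A. Paszkiewicz, "Strange products of projections," arXiv:1508.05029, 2015.

[16] T. S. Motzkin and I. J. Schoenberg, "The relaxation method for linear inequalities," *Canadian Journal of Mathematics*, vol. 6, pp. 393–404, 1954.

[17] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, 2017.

[18] M. D. Kirszbraun, "Über die zusammenziehende und Lipschitzsche Transformationen," *Fundamenta Mathematicae*, vol. 22, pp. 77–108, 1934.
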